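# The intuitionistic modal logic of expanding finite preorders (and partial orders)

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Preliminaries · 3 Quasimodels · 4 Soundness · 5 Completeness · 6 Two counterexamples · 7 The case of partial orders · 8 Conclusions

## 1 Introduction

We axiomatise and decide the intuitionistic modal logic of preorders that grow from stage to stage but are finite at every stage. Classically, finiteness makes no difference: $\mathsf{S4}$ is the logic of all preorders and also of the finite ones [10]. Intuitionistically, it leads to a logic strictly stronger than $\mathsf{IS4}$.

The question comes from the decision procedure for $\mathsf{IS4}$ of Girlando, Kuznets, Marin and Straßburger [7]. Their countermodels consist of *layers*, each a finite tree of clusters. When an implication is refuted inside a cluster, their lifting step *cuts* the cluster: the new layer contains two copies of it, separated by a single world [7, Section 3.4]. In Simpson's semantics for $\mathsf{IS4}$ [12], the preorder only expands, so clusters are never cut, but the preorder may be infinite. Can one have finite layers and uncut clusters together, if infinitely many layers are allowed? If not, which logic results?

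One cannot, and the difference is exactly a relativised McKinsey scheme. Write $P\triangleright A$ for $\Box(P\supset\Diamond(P\wedge A))$. Let $\mathsf{IS4^f}$ be $\mathsf{IS4}$ extended with

$$\mathsf{mk}\colon\quad (P\triangleright A)\wedge(P\triangleright B)\supset\bigl(P\triangleright (A\wedge B)\bigr),$$

where $P$ is arbitrary and every atom occurrence in $A$ and $B$ lies under a modality. We prove the following.

- $\mathsf{IS4^f}$ is the logic of Simpson's models with finite preordered domains and arbitrarily many stages. It is also the logic of birelational models with finite layers and uncut clusters (Theorem 5.8).
- It is decidable (Theorem 5.9).
- It has no axiomatisation over $\mathsf{IS4}$ in finitely many atoms, and hence no finite one (Theorem 6.1).
- It lacks the finite model property, even for birelational models (Theorem 6.2).

For finite partial orders, the restriction on $A$ and $B$ disappears and one axiom suffices. That logic is also decidable and lacks the finite model property (Theorem 7.1).

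The closest earlier work is by Fernández-Duque [4]. He applies Kruskal's theorem in the canonical model to obtain the finite model property of $\mathsf{IK4}$ and the completeness of a Hilbert calculus for intuitionistic Gödel–Löb logic. His Löb axiom for $\Diamond$ is a relative of $\mathsf{mk}$ for frames without clusters. Finite bases for sets of trees also drive Piazza's decision procedure for $\mathsf{IK4}$ [11] and Jiewertz's finite models for classical modal logics [8]. Gabelaia, Kurucz, Wolter and Zakharyaschev [6] used Kruskal's theorem to decide expanding products whose stages have no infinite ascending chains. We make no such assumption. From dynamic topological logic we borrow the idea of finite quasimodels that describe infinite models [2]. Clusters obstruct finite axiomatisation in that setting too [3].

The new step is to find, in the canonical model, clusters that stay together in all futures, and to show that $\mathsf{mk}$ provides enough of them to keep every layer finite. Our proofs do not rely on the decidability of $\mathsf{IS4}$.

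**Organisation.** Section 2 introduces the models, the axiom, and a language for describing trees of clusters. Section 3 defines quasimodels and turns them into models with finite domains. Sections 4 and 5 prove soundness and completeness, from which decidability follows. Section 6 contains the two negative results, and Section 7 treats partial orders.

## 2 Preliminaries

### 2.1 What is an uncut cluster?

Formulas are built from atoms $p,q,r,\dots$ and $\bot$ with $\wedge,\vee,\supset,\Box,\Diamond$. We write $\neg A$ for $A\supset\bot$ and $\top$ for $\neg\bot$. The logic $\mathsf{IS4}$ is generated by modus ponens and necessitation from the instances of intuitionistic tautologies and of the following schemes:

$$\begin{array}{ll}
\mathsf k_1\colon \Box(A\supset B)\supset(\Box A\supset\Box B) & \mathsf k_2\colon \Box(A\supset B)\supset(\Diamond A\supset\Diamond B)\\
\mathsf k_3\colon \Diamond(A\vee B)\supset\Diamond A\vee\Diamond B & \mathsf k_4\colon (\Diamond A\supset\Box B)\supset\Box(A\supset B)\\
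\mathsf k_5\colon \neg\Diamond\bot & \mathsf t\colon (A\supset\Diamond A)\wedge(\Box A\supset A)\\
\mathsf 4\colon (\Diamond\Diamond A\supset\Diamond A)\wedge(\Box A\supset\Box\Box A)
\end{array}$$

**Definition 2.1 (Model).** A *frame* is a nonempty set of worlds with preorders $\le$ and $R$ such that:

- $(\mathsf{fc})$ if $xRy$ and $x\le x'$, then $x'Ry'$ for some $y'\ge y$;
- $(\mathsf{bc})$ if $xRy$ and $y\le y'$, then $x'Ry'$ for some $x'\ge x$.

We say that $x$ *sees* $y$ if $xRy$, that $y$ is a *future* of $x$ if $x\le y$, and that $x$ *reaches* $y$ if some future of $x$ sees $y$.

A *(birelational) model* interprets each atom by a $\le$-upward closed set. The propositional connectives have their intuitionistic meaning along $\le$. A world forces $\Diamond A$ if it sees a world forcing $A$. It forces $\Box A$ if all worlds that it reaches force $A$. A formula is *valid* in a model if every world forces it.

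Forcing persists along $\le$, and the theorems of $\mathsf{IS4}$ are valid in all models [5, 12]. By $(\mathsf{bc})$, reaching is a preorder containing $\le$ and $R$. Thus $x\Vdash P\triangleright A$ iff every $P$-world reached by $x$ sees a $(P\wedge A)$-world.

**Definition 2.2 (Layer, cluster, rigidity).** A *layer* is a connected component of $R$, and a *cluster* is a class of $R\cap R^{-1}$. A model is *rigid* if, whenever $x$ and $y$ share a cluster and $x\le x'$, some future of $y$ lies in the cluster of $x'$.

Rigidity is our formal meaning of "no cluster is cut".

**Definition 2.3 (Expanding model).** An *expanding model* has a poset of *stages*. Each stage $w$ carries a nonempty preorder $(D_w,R_w)$, its *domain*, and sets $V_w(p)\subseteq D_w$. If $w\le v$, then $D_w\subseteq D_v$, $R_w\subseteq R_v$ and $V_w(p)\subseteq V_v(p)$.

We regard it as a model whose worlds are the pairs $(w,x)$ with $x\in D_w$. The relations are given by $(w,x)\le(v,x)$ for $w\le v$, and $(w,x)R(w,y)$ for $xR_wy$. The atom $p$ holds at $(w,x)$ iff $x\in V_w(p)$.

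These are Simpson's models for $\mathsf{IS4}$ [12]. They are rigid, and if their domains are finite, so are their layers.

### 2.2 Why is IS4 not enough?

**Definition 2.4.** The set $H$ of *modalised* formulas is the closure of $\bot$ and all formulas $\Box A$ and $\Diamond A$ under $\wedge,\vee,\supset$. The logic $\mathsf{IS4^f}$ is obtained by adding to the axioms of $\mathsf{IS4}$ all instances of $\mathsf{mk}$ with $A,B\in H$.

Since $H$ is closed under substitution, so is $\mathsf{IS4^f}$. For $P=\top$, the scheme amounts to $\Box\Diamond A\wedge\Box\Diamond B\supset\Box\Diamond(A\wedge B)$. One cut cluster is enough to refute it.

**Example 2.5.** Take two layers: a cluster $\{u,v\}$ and a chain $s\,R\,c\,R\,d\,R\,e$. The proper futures of $u$ are $s,c,e$, those of $v$ are $s,d,e$, and there are no others. The worlds $e$ and $s$ witness $(\mathsf{fc})$ and $(\mathsf{bc})$, respectively.

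Interpret $p,q,p',q'$ by $\{c\}$, $\{c,d,e\}$, $\{d\}$, $\{d,e\}$. Then $A=\neg(\Diamond p\wedge\Box q)$ fails exactly at $u$ and $c$, and $B=\neg(\Diamond p'\wedge\Box q')$ fails exactly at $v$ and $d$. Every world sees an $A$-world and a $B$-world, but $u\nVdash\Diamond(A\wedge B)$. Hence $\mathsf{IS4^f}\ne\mathsf{IS4}$.

### 2.3 Trees, patterns

Fix a finite set $\Sigma$ of formulas, closed under subformulas.

**Definition 2.6 (Diagram).** A *diagram* is a set of points with a preorder $R$, an equivalence relation $E\subseteq R$, and a *type* $\lambda(x)\subseteq\Sigma$ for each point $x$. We say that $x$ *has* $A$ if $A\in\lambda(x)$, and that it *lacks* $A$ otherwise.

A *morphism* is a map $h$ that preserves $R$ and $E$ and satisfies $\lambda(x)\subseteq\lambda(h(x))$. It is *exact* if all these inclusions are equalities.

A *tree* is a finite diagram with $E=R\cap R^{-1}$ whose clusters form a rooted tree under $R$. A *pointed tree* $(T,t)$ has a distinguished point $t$, which need not lie in the root cluster.

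In a general diagram, a cluster may consist of several $E$-classes. The relation $E$ records which points may be put into one uncut cluster.

**Definition 2.7 (Pattern).** *Forward patterns* $\varphi$ and *patterns* $\psi$ are given by

$$\varphi::=\sigma\mid\varphi\wedge\varphi\mid\langle R\rangle\varphi\mid\langle E\rangle\varphi
\qquad\qquad
\psi::=\varphi\mid\varphi\wedge\langle R^{-1}\rangle\psi ,$$

where $\sigma\subseteq\Sigma$. A point satisfies $\sigma$ if its type includes $\sigma$. The three operators are the classical diamonds of the indicated relations. We say that $\psi$ *implies* $\psi'$ if, in every diagram, each point satisfying $\psi$ satisfies $\psi'$.

Morphisms preserve satisfaction of patterns and of their subexpressions. A pattern *describes* $(T,t)$ if, in every diagram, it holds exactly at the images of $t$ under morphisms from $T$.

**Lemma 2.8.** *Every pointed tree is described by a pattern, and every pattern describes a pointed tree.*

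*Proof.* For a cluster $C$ of $T$, put

$$\varphi_C=\bigwedge_{x\in C}\langle E\rangle\lambda(x)\ \wedge\bigwedge_{C'\text{ child of }C}\langle R\rangle\varphi_{C'} .$$

This holds at $d$ iff some morphism from the subtree at $C$ sends $C$ into the $E$-class of $d$. Let $C_0,\dots,C_m$ be the branch from the root to the cluster of $t$. Put $\psi_0=\varphi_{C_0}$ and $\psi_{i+1}=\varphi_{C_{i+1}}\wedge\langle R^{-1}\rangle\psi_i$, and add the conjunct $\lambda(t)$ to the forward part of $\psi_m$.

The resulting pattern holds at $t$, and hence at its images. Conversely, if it holds at $d$, we obtain points $d_0R\cdots Rd_m=d$ and morphisms $h_i$ witnessing $\varphi_{C_i}$ at $d_i$. Send $t$ to $d$. Send every other point $x$ to $h_i(x)$, where $i$ is largest such that $x$ lies in the subtree at $C_i$. This is a morphism.

For the second claim, use induction on the pattern. For forward patterns, the distinguished point will lie in the root cluster.

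- For $\sigma$, take one point of type $\sigma$.
- For $\varphi\wedge\varphi'$, merge the two root clusters and identify the distinguished points, uniting their types.
- For $\langle E\rangle\varphi$, add a new distinguished point of empty type to the root cluster.
- For $\langle R\rangle\varphi$, add such a point as a new root.
- For $\varphi\wedge\langle R^{-1}\rangle\psi$, attach the tree of $\varphi$ as a child of the distinguished cluster of the tree of $\psi$. Keep the distinguished point of $\varphi$. ∎

We use Kruskal's theorem [9] in the following form. In any infinite sequence of finite rooted trees coloured from a finite set, some tree has an injection into a later one that preserves colours and the ancestor order.

**Lemma 2.9 (Finite basis).** *Every set $\mathcal U$ of patterns has a finite subset $\mathcal U^0$ such that each member of $\mathcal U$ implies a member of $\mathcal U^0$.*

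*Proof.* Otherwise there are $\psi_0,\psi_1,\ldots\in\mathcal U$, none of which implies an earlier one. Let $\psi_i$ describe $(T_i,t_i)$. Colour each cluster by the set of types occurring in it, and additionally mark the cluster of $t_i$ with $\lambda(t_i)$.

Kruskal's theorem gives $i<j$ and a colour-preserving embedding of the clusters of $T_i$ into those of $T_j$. Send $t_i$ to $t_j$, and every other point to a point of the same type in the image of its cluster. This is a morphism, so $\psi_j$ implies $\psi_i$, a contradiction. ∎

## 3 Quasimodels

Finite models cannot certify all non-theorems of $\mathsf{IS4^f}$, as Theorem 6.2 will show. We use finite diagrams that describe the available layers instead. Say that $y$ is *strictly after* $x$ if $xRy$ but not $yRx$.

**Definition 3.1 (Quasimodel).** A *quasimodel* is a finite diagram satisfying the following conditions for formulas in $\Sigma$.

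**(Q1)** Types obey the local truth conditions:

- no point has $\bot$;
- a point has $A\wedge B$ iff it has both conjuncts, and has $A\vee B$ iff it has a disjunct;
- a point that has $A\supset B$ and $A$ has $B$;
- if a point has $\Box A$, then all points that it sees have $A$;
- a point has $\Diamond A$ iff it sees a point that has $A$.

**(Q2)** For every pattern, the set $X$ of points satisfying it has two properties:

- if some point of $X$ lacks $A\supset B$, then some point of $X$ has $A$ and lacks $B$;
- if some point of $X$ lacks $\Box A$, then some point of $X$ sees a point that lacks $A$.

**(Q3)** For each point $x$ there is an $E$-class $K_x$ inside the cluster of $x$ such that, whenever $x$ has $\Diamond A$, some point in $K_x$ or strictly after $x$ has $A$.

**Lemma 3.2.** *It is decidable whether a finite diagram is a quasimodel.*

*Proof.* Only (Q2) needs an argument. To compute the sets defined by forward patterns, start with those defined by the $\sigma\subseteq\Sigma$ and close under $\cap$, $\langle R\rangle$ and $\langle E\rangle$. To obtain the sets defined by all patterns, close further under $Y\mapsto X\cap\langle R^{-1}\rangle Y$, for $X$ in the first family. Both computations take place in a finite power set. ∎

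Fix a quasimodel $N$. A tree is *full* if it has an exact morphism to $N$ and each of its points that has a formula $\Diamond A$ sees a point that has $A$. Write $T\le T'$ if the points of $T$ belong to $T'$ and the inclusion is a morphism.

**Lemma 3.3 (Finite saturation).** *For every tree $T$ and morphism $h\colon T\to N$, there is a full tree $T'\ge T$ in which each $t\in T$ has type $\lambda(h(t))$.*

*Proof.* We define a tree $T_x$ for each $x\in N$, by induction on the number of points that $x$ sees. Its root cluster is a copy of $K_x$. For each $y$ strictly after $x$, the root has a child consisting of one copy of $y$, and $T_y$ is attached as a child of that copy.

Sending copies to their originals is an exact morphism into the points seen by $x$. By (Q3), $T_x$ contains a witness for every diamond in $\lambda(x)$.

Moreover, $T_x$ is full. Its root points have the same diamonds as $x$, by (Q1), and see all of $T_x$. The copy of $y$ sees all of $T_y$. The remaining points are covered by induction.

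Now give each $t\in T$ the type $\lambda(h(t))$ and attach a fresh copy of $T_{h(t)}$ as a child of its cluster. ∎

**Theorem 3.4.** *If a point of a quasimodel lacks $F\in\Sigma$, then $F$ fails in an expanding model with finite domains.*

*Proof.* As stages, take all full trees whose points are natural numbers, ordered by $\le$. The domain at $T$ is the preorder of $T$, and an atom holds at the points that have it. We prove by induction on $C\in\Sigma$ that

$$(T,t)\Vdash C\quad\text{iff}\quad t\text{ has }C\text{ in }T .$$

Full trees satisfy (Q1), and types increase along $\le$. This settles atoms, $\bot$, $\wedge$, $\vee$ and $\Diamond$, as well as the direction from right to left for $\supset$ and $\Box$.

Suppose that $t$ lacks $A\supset B$. Its image under an exact morphism lacks $A\supset B$ and satisfies a pattern describing $(T,t)$. By (Q2), there is a morphism $h\colon T\to N$ such that $h(t)$ has $A$ and lacks $B$. Lemma 3.3 gives a stage $T'\ge T$ at which $t$ has $A$ and lacks $B$. By induction, $(T,t)\nVdash A\supset B$.

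Suppose that $t$ lacks $\Box A$. In the same way, we find a morphism $h$ such that $h(t)$ sees a point $d$ lacking $A$. Attach a new point of empty type as a child of the cluster of $t$, send it to $d$, and apply Lemma 3.3. At the resulting stage, $t$ sees a point lacking $A$. By induction, $(T,t)\nVdash\Box A$.

Finally, apply Lemma 3.3 to a one-point tree mapped to the point lacking $F$. ∎

## 4 Soundness

We state the argument in a form that will also serve in Section 6.

**Lemma 4.1.** *Let $\mathfrak M$ be a model with finite layers. Suppose that, for all formulas $P$ and all $A,B\in H$,*

$(\ast)$ *every cluster containing a $(P\wedge A)$-world and a $(P\wedge B)$-world contains a $(P\wedge A\wedge B)$-world.*

*Then all theorems of $\mathsf{IS4^f}$ are valid in $\mathfrak M$.*

*Proof.* The rules preserve validity in $\mathfrak M$, so it suffices to check $\mathsf{mk}$. Let $x$ force $P\triangleright A$ and $P\triangleright B$, and let $x$ reach a $P$-world $y$. Since the layer of $y$ is finite, $y$ sees a $P$-world $z$ that sees no $P$-world outside its own cluster.

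As $x$ reaches $z$, the world $z$ sees a $(P\wedge A)$-world and a $(P\wedge B)$-world. Both lie in the cluster of $z$. By $(\ast)$, $y$ sees a $(P\wedge A\wedge B)$-world. ∎

**Theorem 4.2.** *All theorems of $\mathsf{IS4^f}$ are valid in every rigid model with finite layers.*

*Proof.* We show that worlds $x,y$ in one cluster force the same modalised formulas, which gives $(\ast)$. They see and reach the same worlds, so they agree on formulas $\Diamond A$ and $\Box A$. The cases of $\bot$, $\wedge$ and $\vee$ are immediate.

Let $A,B\in H$, and let $x'\ge x$ force $A$ but not $B$. Rigidity gives $y'\ge y$ in the cluster of $x'$. By induction, $y'$ forces $A$ but not $B$. Together with symmetry, this settles $\supset$. ∎

## 5 Completeness

### 5.1 The canonical model

A *filter* is a set of formulas that contains $\mathsf{IS4^f}$ and is closed under modus ponens. A *prime theory* is a filter that omits $\bot$ and contains a disjunct of each of its disjunctions. We use two standard facts, which hold for every axiomatic extension of $\mathsf{IS4}$ [5, 12].

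1. If no finite conjunction from a set $X$ provably implies a finite disjunction from a set $Y$, then some prime theory includes $X$ and is disjoint from $Y$.
2. The prime theories form a model $\mathfrak M^c$ in which $x\Vdash A$ iff $A\in x$. Here $\le$ is inclusion, and $xRy$ iff $\{A:\Box A\in x\}\subseteq y\subseteq\{A:\Diamond A\in x\}$.

Worlds in one cluster of $\mathfrak M^c$ agree on boxes and diamonds. To obtain clusters that stay together, we also require agreement on implications built from them:

$$xEy\quad\text{iff}\quad x\cap H=y\cap H .$$

If $xEy$, then $yRy$ gives $xRy$. Thus $\mathfrak M^c$ is a diagram, with $\lambda(x)=x\cap\Sigma$.

**Lemma 5.1.** *Let $\Phi$ be a filter and $x$ a prime theory.*

*(a) If $\Diamond Q\in x$ for every $Q\in\Phi$, then $xRz$ for some $z\supseteq\Phi$.*

*(b) If $\Phi\cap H\subseteq x$, then $xEz$ for some $z\supseteq\Phi$.*

*Proof.* For (a), apply fact 1 to $\Phi\cup\{A:\Box A\in x\}$ and $\{B:\Diamond B\notin x\}$. The second set is closed under finite disjunctions by $\mathsf k_3$ and $\mathsf k_5$. If the hypothesis of fact 1 failed, some $A\supset(Q\supset B)$ would be provable with $\Box A\in x$, $Q\in\Phi$ and $\Diamond B\notin x$. Then $\Box(Q\supset B)\in x$, and $\mathsf k_2$ would give $\Diamond B\in x$.

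For (b), apply fact 1 to $\Phi\cup(x\cap H)$ and $H\setminus x$. If its hypothesis failed, we would have $A\supset B\in\Phi$ for some $A\in x\cap H$ and $B\in H\setminus x$. But $A\supset B$ is modalised, so it belongs to $x$, giving $B\in x$. ∎

**Lemma 5.2.** *In $\mathfrak M^c$, patterns and their subexpressions persist along $\le$. An expression $\langle R^{-1}\rangle\psi$ that holds at $x$ holds at every world reached by $x$.*

*Proof.* If $xEy$ and $x\le x'$, then $y\cap H\subseteq x'$. Lemma 5.1(b) gives $y'\ge y$ with $x'Ey'$. The first claim follows by induction from this property, $(\mathsf{fc})$ and $(\mathsf{bc})$. The second also uses transitivity of $R$. ∎

The axiom speaks about formulas, whereas patterns also mention $E$. The next lemma bridges this difference.

**Lemma 5.3 (Approximation).** *Let $\varphi$ be a forward pattern such that $\langle R\rangle\varphi$ fails at $x\in\mathfrak M^c$. There is a formula $Q$ such that $\Diamond Q\notin x$, while every world satisfying $\langle R\rangle\varphi$ contains $\Diamond Q$.*

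*Proof.* Let $\Phi_\varphi$ be the filter of formulas common to all worlds satisfying $\varphi$. We show by induction on $\varphi$ that every world $y\supseteq\Phi_\varphi$ satisfies $\varphi$.

For $\sigma$ and conjunctions, use $\sigma\subseteq\Phi_\sigma$ and $\Phi_\varphi\cup\Phi_{\varphi'}\subseteq\Phi_{\varphi\wedge\varphi'}$. For the two diamonds, use Lemma 5.1 and the inclusions

$$\{\Diamond Q:Q\in\Phi_\varphi\}\subseteq\Phi_{\langle R\rangle\varphi},
\qquad
\Phi_\varphi\cap H\subseteq\Phi_{\langle E\rangle\varphi}.$$

It follows that $x$ sees no world including $\Phi_\varphi$. By Lemma 5.1(a), some $Q\in\Phi_\varphi$ has $\Diamond Q\notin x$. This $Q$ is as required. ∎

### 5.2 From recurring diamonds to clusters

The following lemma is the only place in the completeness proof where $\mathsf{mk}$ is used.

**Lemma 5.4 (Cluster Lemma).** *Let $n\ge1$, and let $x$ be a prime theory such that $\Diamond Q\notin x$, $\Diamond B_1\in x$, and*

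$$\Box(B_i\supset\Diamond Q\vee\Diamond B_j)\in x\qquad\text{for all }1\le i,j\le n .$$

*Then $x$ sees pairwise $E$-related worlds $z_1,\dots,z_n$ with $B_j\in z_j$.*

*Proof.* Put $P=\Diamond Q\vee B_1\vee\dots\vee B_n$. For each $j$, let $A_j$ be any modalised formula provably implied by $B_j$.

A $P$-world reached by $x$ either forces $\Diamond Q$ or sees a $B_j$-world. In both cases it sees a world forcing $P\wedge(\Diamond Q\vee A_j)$. Thus $x\Vdash P\triangleright(\Diamond Q\vee A_j)$ for every $j$. Repeated use of $\mathsf{mk}$ gives

$$x\Vdash P\triangleright\bigwedge_j(\Diamond Q\vee A_j).$$

Now $x$ sees a $P$-world, because $\Diamond B_1\in x$, and it sees no world forcing $\Diamond Q$. Hence $\Diamond(A_1\wedge\dots\wedge A_n)\in x$.

Let $\Phi$ be the filter generated by all possible choices of $A_1,\dots,A_n$. For each $j$, the choices of $A_j$ are closed under conjunction. So every member of $\Phi$ follows from a single conjunction $A_1\wedge\dots\wedge A_n$. By Lemma 5.1(a), $x$ sees some $z\supseteq\Phi$.

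Apply Lemma 5.1(b) to $z$ and the filter generated by $B_j$. This gives $z_j$ with $zEz_j$ and $B_j\in z_j$. Since $E\subseteq R$, the world $x$ sees each $z_j$. ∎

### 5.3 The canonical quasimodel

**Construction 5.5.** For $C\in\Sigma$, let $\mathcal U_C$ be the set of patterns $\psi$ such that every world of $\mathfrak M^c$ satisfying $\psi$ contains $C$. Choose a finite basis $\mathcal U_C^0$ by Lemma 2.9. Let $\Gamma$ consist of all subexpressions of the members of these bases and of the patterns $\langle R\rangle\{C\}$, for $C\in\Sigma$.

For a prime theory $y$, let $\gamma(y)$ be the set of members of $\Gamma$ that hold at $y$, and put

$$[y]=\bigl(\gamma(y),\ \{\gamma(z):yEz\}\bigr).$$

The finite diagram $N$ has these pairs as points, with the following structure:

- $\lambda([y])=y\cap\Sigma$;
- $[y]E[z]$ iff their second components agree;
- $[y]R[z]$ iff every $\langle R\rangle\varphi\in\gamma(z)$ belongs to $\gamma(y)$, and every $\langle R^{-1}\rangle\psi\in\gamma(y)$ belongs to $\gamma(z)$.

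The relation $R$ is the two-directional form of Lemmon's transitive filtration (see [1]), and it is a preorder. The map $y\mapsto[y]$ preserves $R$, $E$ and types. If $[y]E[z]$, then $\gamma(z)=\gamma(z')$ for some $z'$ with $yEz'$, so $[y]R[z]$. Hence $N$ is indeed a diagram, and $y\mapsto[y]$ is an exact morphism.

**Lemma 5.6.** *A member of $\Gamma$ holds at $[y]$ iff it holds at $y$. Consequently, if $[y]$ satisfies a member of $\mathcal U_C$, then $[y]$ has $C$.*

*Proof.* The direction from $y$ to $[y]$ holds for every morphism. For the other direction, use induction. The cases of $\sigma$ and conjunction are immediate.

Suppose that $[y]R[z]$ and $[z]$ satisfies $\varphi$, where $\langle R\rangle\varphi\in\Gamma$. By induction and reflexivity, $z$ satisfies $\langle R\rangle\varphi$. By the definition of $R$ in $N$, so does $y$. The case of $\langle R^{-1}\rangle$ is symmetric.

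Suppose that $[y]E[z]$ and $[z]$ satisfies $\varphi$, where $\langle E\rangle\varphi\in\Gamma$. Then $\varphi\in\gamma(z)=\gamma(z')$ for some $z'$ with $yEz'$, so $y$ satisfies $\langle E\rangle\varphi$.

For the second claim, $[y]$ satisfies a member of $\mathcal U_C^0\subseteq\Gamma$. Hence so does $y$, and therefore $C\in y$. ∎

**Lemma 5.7.** *$N$ is a quasimodel.*

*Proof.* (Q1). The propositional conditions hold in prime theories. Witnesses for diamonds are carried to $N$ by the morphism. The remaining conditions follow from Lemma 5.6, since $\langle R\rangle\{A\}\in\mathcal U_{\Diamond A}$ and $\emptyset\wedge\langle R^{-1}\rangle\{\Box A\}\in\mathcal U_A$.

(Q2). Suppose that a point satisfying $\psi$ lacks $C$. By Lemma 5.6, $\psi\notin\mathcal U_C$. So some prime theory $y$ satisfies $\psi$ and omits $C$.

If $C=A\supset B$, then $y$ has a future $z$ containing $A$ and omitting $B$. If $C=\Box A$, then $y$ has a future $z$ that sees a world omitting $A$. In both cases $z$ satisfies $\psi$ by Lemma 5.2, so $[z]$ is the required point.

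(Q3). Fix $[x]$. List as $B_1,\dots,B_n$ the formulas $B$ such that $[x]$ has $\Diamond B$ but no point strictly after $[x]$ has $B$. If $n=0$, take the $E$-class of $[x]$.

Assume $n\ge1$. In each expression $\langle R\rangle\varphi\in\Gamma$, the pattern $\varphi$ is forward. Apply Lemma 5.3 to every such expression that fails at $x$, and let $Q$ be the disjunction of the resulting formulas. Then $\Diamond Q\notin x$.

We check the remaining hypothesis of the Cluster Lemma. Let $x$ reach a world $z$ with $B_i\in z$ and $\Diamond Q\notin z$.

- By the choice of $Q$, every $\langle R\rangle\varphi\in\gamma(z)$ belongs to $\gamma(x)$.
- By Lemma 5.2, every $\langle R^{-1}\rangle\psi\in\gamma(x)$ belongs to $\gamma(z)$.

Thus $[x]R[z]$. Since $[z]$ has $B_i$, it is not strictly after $[x]$, so $[z]R[x]$. As $\langle R\rangle\{B_j\}\in\gamma(x)$, we obtain $\Diamond B_j\in z$. This proves $\Box(B_i\supset\Diamond Q\vee\Diamond B_j)\in x$.

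Take $z_1,\dots,z_n$ from Lemma 5.4. The points $[z_j]$ lie in one $E$-class. It is seen by $[x]$ and contains a point having $B_1$, so it lies in the cluster of $[x]$. This class satisfies (Q3). ∎

**Theorem 5.8.** *Let $F$ be a formula and $\Sigma$ its set of subformulas. The following are equivalent.*

1. *$F$ is a theorem of $\mathsf{IS4^f}$.*
2. *$F$ is valid in all rigid models with finite layers.*
3. *$F$ is valid in all expanding models with finite domains.*
4. *No quasimodel has a point that lacks $F$.*

*Proof.* Theorem 4.2 gives (1)⇒(2). Expanding models with finite domains are rigid and have finite layers, so (2)⇒(3). Theorem 3.4 gives (3)⇒(4). If (1) fails, some prime theory $x$ omits $F$. Then $[x]$ lacks $F$, and (4) fails by Lemma 5.7. ∎

**Theorem 5.9.** *$\mathsf{IS4^f}$ is decidable.*

*Proof.* Search in parallel for a derivation of $F$ and for a quasimodel with a point lacking $F$. The second search is effective by Lemma 3.2. By Theorem 5.8, exactly one search succeeds. ∎

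## 6 Two counterexamples

### 6.1 No finite axiomatisation

We construct a cut cluster whose two worlds can be separated by modalised formulas, but only if many atoms are available.

**Theorem 6.1.** *There is no $k$ such that $\mathsf{IS4^f}$ is axiomatised over $\mathsf{IS4}$ by the substitution instances of formulas with at most $k$ atoms each. In particular, $\mathsf{IS4^f}$ is not finitely axiomatisable.*

*Proof.* Fix $k$, and take disjoint sets $I,J$ of size $n>8^k$. The frame $\mathfrak F$ has the following layers:

- a *bottom* cluster $\{u,v\}$;
- a *middle* cluster $\{m_S:S\subseteq I\cup J\}$;
- for each $l\in I\cup J$, a *top* chain $s_l\,R\,c_l\,R\,e_l$.

Top worlds have no proper futures. The futures of $m_S$ are the $m_U$ with $U\subseteq S$, the $c_l$ with $l\in S$, and all $s_l$ and $e_l$. The proper futures of $u$ are all top worlds and the $m_S$ with $I\not\subseteq S$. Those of $v$ are all top worlds and the $m_S$ with $J\not\subseteq S$.

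This defines a partial order. For a proper future in the middle cluster, both confluence conditions are witnessed by $m_\emptyset$. For one in the top chain $l$, they are witnessed by $e_l$ and $s_l$. Thus $\mathfrak F$ is a frame.

*The frame refutes an instance of $\mathsf{mk}$.* Let $p_l$ hold only at $c_l$, let $q$ hold exactly at the worlds $c_l$ and $e_l$, and let $r$ hold exactly outside the bottom cluster. Then $C_l=\Diamond p_l\wedge\Box q$ holds only at $c_l$. Consider the modalised formulas

$$A=\Diamond r\supset\bigvee_{l\in I}\neg C_l ,
\qquad
B=\Diamond r\supset\bigvee_{l\in J}\neg C_l .$$

Since $n\ge2$, the formula $A$ fails exactly at the worlds having a future $m_S$ with $I\subseteq S$. So it holds at $u$, at $m_\emptyset$ and at all top worlds. It fails at $v$, because $v\le m_I$. The same is true of $B$ with $u$ and $v$ exchanged. Hence $u$ forces $\Box\Diamond A\wedge\Box\Diamond B$ but not $\Diamond(A\wedge B)$.

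*The frame validates every theorem with at most $k$ atoms.* It suffices to consider valuations in which all but $k$ atoms are false everywhere, and to check $(\ast)$ of Lemma 4.1. The condition is trivial for singleton clusters. It holds for the middle cluster by persistence, since $m_\emptyset$ is a future of all its worlds. It remains to show that $u$ and $v$ agree on $H$.

Write $l\approx l'$ if the valuations on the top chains $l$ and $l'$ agree. There are at most $8^k$ classes. Let $\bar S$ be the set of classes meeting $S$. Let $Z$ be the least equivalence relation such that

$$uZv,\qquad m_SZm_U\ \text{ if }\bar S=\bar U,\qquad c_lZc_{l'}\ \text{ if }l\approx l' .$$

Related worlds agree on all boxes and diamonds. Indeed, they either share a cluster or correspond to each other in isomorphic top chains, and each top chain is closed under $R$ and $\le$.

We claim that if $xZy$ and $x\le x'$, then $x'Zy'$ for some $y'\ge y$. This is clear if $x'=x$ or $x'\ge y$. The remaining cases are these.

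- Let $x=m_S$, $y=m_U$ and $x'=c_l$. Then $l\approx l'$ for some $l'\in U$. Take $y'=c_{l'}$.
- Let $x=m_S$, $y=m_U$ and $x'=m_{S'}$. Let $U'$ consist of the members of $U$ whose class meets $S'$. Take $y'=m_{U'}$.
- Let $\{x,y\}=\{u,v\}$ and $x'=m_S$. Let $U$ consist of one representative of each class in $\bar S$. Since $|U|<n$, it includes neither $I$ nor $J$. Take $y'=m_U$.

By induction on modalised formulas, $Z$-related worlds agree on $H$. In particular, $u$ and $v$ do.

Validity in $\mathfrak F$ under all valuations is preserved by substitution and by the rules. So the theorems with at most $k$ atoms do not derive the refuted instance of $\mathsf{mk}$. ∎

### 6.2 No finite model property

A logic has the *finite model property* if each non-theorem fails in a finite birelational model in which all theorems are valid. Put $A=\neg(\Diamond p\wedge\Box q)$ and $B=\neg(\Diamond p'\wedge\Box q)$, let $f$ be another atom, and consider

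$$G=\Bigl((\Diamond f\supset\Box f)\ \wedge\ \Box(A\wedge B\supset f)\ \wedge\ \Box\bigl((\Diamond A\wedge\Diamond B\supset f)\supset f\bigr)\Bigr)\supset f .$$

**Theorem 6.2.** *The formula $G$ fails in an expanding model whose domains are finite linear orders. It is valid in every finite model in which all theorems of $\mathsf{IS4^f}$ are valid. Hence $\mathsf{IS4^f}$ lacks the finite model property.*

*Proof.* Take stages $w_0<w_1<\cdots$. For $0\le i\le m$, add a maximal stage $w_{m,i}$ above $w_0,\dots,w_m$. The domain at $w_m$ and at $w_{m,i}$ is $\{0,\dots,m\}$ with its usual order.

No atom holds at $w_m$. At $w_{m,i}$, the atom $f$ holds everywhere and $q$ holds at the points $j\ge i$. The point $i$ also satisfies $p$ if $i$ is even, and $p'$ if $i$ is odd. No other atoms hold.

Then $(w_m,j)$ forces $A$ iff $j$ is odd, and forces $B$ iff $j$ is even. So $A\wedge B\supset f$ is valid, and so is $\Diamond f\supset\Box f$. Each $(w_m,j)$ has the future $(w_{m+1},j)$, which forces $\Diamond A\wedge\Diamond B$ but not $f$. Thus the third conjunct is valid too, and $G$ fails at $(w_0,0)$.

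Now let $\mathfrak M$ be a finite model in which all theorems are valid. Choose one defining formula $C$ for each definable set of worlds. Let $P$ be the conjunction of the corresponding formulas $C\vee(C\supset f)$. It has two properties.

1. Every world refuting $f$ has a future that forces $P$ and refutes $f$. Take one that is $\le$-maximal among its futures refuting $f$.
2. If $y\Vdash P$, $y\le y'$ and $y'\nVdash f$, then $y$ and $y'$ force the same formulas.

Suppose that $x$ forces the antecedent of $G$ and refutes $f$. By (1), we may assume $x\Vdash P$. If $x$ reaches $y$ and $yRz$, then one future of $x$ sees both $y$ and $z$. By the first conjunct, $y$ and $z$ agree on $f$.

We show that $x\Vdash P\triangleright(A\vee\Diamond f)$. Let $x$ reach a $P$-world $y$. If $y\Vdash f$, then $y$ is its own witness. Otherwise, by the third conjunct, $y$ has a future that forces $\Diamond A$ and refutes $f$. By (2), $y$ itself sees an $A$-world $z$, which must refute $f$.

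By (1), some $z'\ge z$ forces $P\wedge A$ and refutes $f$. By $(\mathsf{bc})$, some $y'\ge y$ sees $z'$. Then $y'$ refutes $f$ and forces $\Diamond(P\wedge A)$. By (2), $y$ forces $\Diamond(P\wedge A)$, as required.

The same argument gives $x\Vdash P\triangleright(B\vee\Diamond f)$. By $\mathsf{mk}$, $x$ sees a world forcing $(A\wedge B)\vee\Diamond f$. The second conjunct gives $x\Vdash\Diamond f$, and the first gives $x\Vdash f$, a contradiction. ∎

## 7 The case of partial orders

Let $\mathsf{IS4^{po}}$ be $\mathsf{IS4}$ extended with all substitution instances of the single formula

$$(p\triangleright q)\wedge(p\triangleright r)\supset\bigl(p\triangleright(q\wedge r)\bigr).$$

**Theorem 7.1.** *$\mathsf{IS4^{po}}$ is the logic of expanding models whose domains are finite partial orders. It is decidable and lacks the finite model property.*

*Proof.* All clusters in such models are singletons. So $(\ast)$ holds for arbitrary $A$ and $B$, and the proof of Lemma 4.1 gives soundness.

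Section 5, up to Lemma 5.7, uses only three facts about $H$: it contains $\bot$ and all boxes and diamonds; it is closed under $\wedge,\vee,\supset$; and $\mathsf{mk}$ is available for $A,B\in H$. It therefore applies to $\mathsf{IS4^{po}}$ with $H$ the set of all formulas. Now $E$ is the identity on $\mathfrak M^c$. Hence $[y]=(\gamma(y),\{\gamma(y)\})$, and $E$ is also the identity on $N$. So, for every non-theorem $F$, some quasimodel with $E$ the identity has a point lacking $F$.

Given any such quasimodel, each $K_x$ is a singleton. The constructions in Lemma 3.3 and Theorem 3.4 then add only singleton clusters. We may therefore restrict the stages to full trees with singleton clusters, which gives a countermodel whose domains are finite partial orders.

This proves completeness, and shows that these quasimodels certify exactly the non-theorems. Decidability follows as in Theorem 5.9. Finally, $\mathsf{IS4^{po}}$ contains $\mathsf{IS4^f}$, and the countermodel to $G$ has linear domains. So Theorem 6.2 also refutes the finite model property for $\mathsf{IS4^{po}}$. ∎

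## 8 Conclusions

The cutting of clusters in [7] is unavoidable for any procedure that refutes the non-theorems of $\mathsf{IS4}$ in models with finite layers. By Theorem 5.8, the non-theorems that require a cut are exactly those in $\mathsf{IS4^f}$. Clusters also account for the absence of a finite axiomatisation, since one axiom suffices for partial orders.

Our decision procedure comes with no complexity bound, because the bases in Construction 5.5 are obtained non-effectively. We have not treated finite transitive domains, which would give the analogue for $\mathsf{IK4}$. Nor have we axiomatised the logic of rigid models with finitely many worlds. By Theorem 6.2, that logic is strictly stronger than $\mathsf{IS4^f}$.

## References

[1] A. Chagrov and M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.

[2] D. Fernández-Duque. Non-deterministic semantics for dynamic topological logic. *Annals of Pure and Applied Logic* 157:110–121, 2009.

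[3] D. Fernández-Duque. Non-finite axiomatizability of dynamic topological logic. *ACM Transactions on Computational Logic* 15(1), 2014.

[4] D. Fernández-Duque. Fine selection for intuitionistic modal logic: IK4 and IGL. arXiv:2609.27078, 2026.

[5] G. Fischer Servi. Axiomatizations for some intuitionistic modal logics. *Rendiconti del Seminario Matematico, Università e Politecnico di Torino* 42:179–194, 1984.

[6] D. Gabelaia, A. Kurucz, F. Wolter and M. Zakharyaschev. Non-primitive recursive decidability of products of modal logics with expanding domains. *Annals of Pure and Applied Logic* 142:245–268, 2006.

[7] M. Girlando, R. Kuznets, S. Marin and L. Straßburger. A decision procedure for intuitionistic modal logic IS4 (and IK4). arXiv:2609.24922, 2026.

[8] P. M. Jiewertz. Finite model property for path-shortening modal reduction principles. arXiv:2612.24713, 2026.

[9] J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Transactions of the American Mathematical Society* 95:210–225, 1960.

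[10] J. C. C. McKinsey. A solution of the decision problem for the Lewis systems S2 and S4, with an application to topology. *Journal of Symbolic Logic* 6:117–134, 1941.

[11] M. Piazza. A Kruskal decision procedure for intuitionistic modal logic IK4. arXiv:2608.10283, 2026.

[12] A. Simpson. *The Proof Theory and Semantics of Intuitionistic Modal Logic*. PhD thesis, University of Edinburgh, 1994.
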